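\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Asymptotic Global Quasi-Optimality of the Preconditioned Lanczos+1 Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned Lanczos+1 method computes the lowest eigenpair of a symmetric definite pencil, and keeps one old search direction when it restarts. Wu, Xue, and Stathopoulos showed that, for a simple eigenvalue and a fixed number of cycles, it comes within $\Oh(\sin^3\theta_0)$ of the minimum of the Rayleigh quotient over the span of the starting vector and all search directions, where $\theta_0$ is the initial error angle. They assume exactly linear convergence, search directions whose span stays away from the eigenvector, and nearly constant inner polynomials. In this paper, we give a short, self-contained proof under the same three assumptions. It consists of a one-step recurrence, one induction on the residuals, and a completed square. It improves the bound to $\Oh(\sin^4\theta_0)$ and does not need the additional differentiability assumption used in the original proof.
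\end{abstract}

\section{Introduction}
Iterative eigensolvers for large sparse matrices must restart to keep their storage bounded, and every restart discards information. In practice, retaining a single direction from the previous cycle recovers much of the loss. This device is known as locally optimal, or +K, restarting. It is used in LOBPCG \cite{K}, in GD+K \cite{SS}, and in TRPL+K \cite{WXS}.

We consider the lowest eigenpair $(\lambda_1,v_1)$ of
\begin{equation}
Av_i=\lambda_iBv_i,\qquad \lambda_1<\lambda_2\le\dots\le\lambda_n,
\end{equation}
where $A,B\in\R^{n\times n}$ are symmetric, $B$ is positive definite, and $\|v_1\|_B=1$. The pair is found by minimizing the Rayleigh quotient $\rho(x)=x^TAx/x^TBx$.

Wu, Xue, and Stathopoulos \cite{WXS} analyzed the single-vector version of TRPL+K, the preconditioned Lanczos+1 method (PL+1). Let $\Delta_k$ be the amount by which $\rho$ at the $k$-th iterate exceeds its minimum over the span of the starting vector and the first $k$ search directions. Their main result \cite[Theorem 11]{WXS} states that, for fixed $k$, the gap $\Delta_k$ is of third order in the initial error angle $\theta_0$. It is therefore negligible compared with the eigenvalue error. The result rests on three assumptions, on the convergence rate, the search directions, and the inner polynomials, which we recall in Section \ref{sec:assumptions}.

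In this paper, we prove under those assumptions that $\Delta_k=\Oh(\sin^4\theta_0)$, which contains their theorem. The proof has two short lemmas and quotes no earlier result. We estimate inner products with the residuals throughout, and look at the global minimizer only in the last step.

Section \ref{sec:background} reviews earlier work and compares the two proofs. Section \ref{sec:analysis} describes the method and gives the complete proof. Appendix A, which that proof does not use, shows that with one inner step the three assumptions follow from a single lower bound on the error.

\section{Background and Related Work}\label{sec:background}

\subsection{Locally optimal restarting and conjugate gradients}
For a convex quadratic, the conjugate gradient (CG) method minimizes over all past directions, although it stores only one. The reason is the orthogonality induction of Hestenes and Stiefel \cite{HS}, and Lemma \ref{lem:orth} below is a perturbed form of that induction. The principle that nonlinear CG follows its quadratic model for finitely many steps is also classical. It underlies Cohen's $n$-step quadratic convergence theorem \cite{C}.

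For eigenvalue problems, Stathopoulos and Saad \cite{SS} explained +K restarting through CG on the Jacobi--Davidson correction equation. Ovtchinnikov \cite{O}, Benner and Liang \cite{BL}, and Shen and Liang \cite{SL} obtained local convergence rates for locally optimal methods by comparing them with steepest descent. Their analyses use one-step relations close to our \eqref{eq:descent} and Lemma \ref{lem:step}; see \cite[Theorem 2.2]{BL}. For the comparison with the global minimizer studied here, the only earlier proof we know is that of \cite{WXS}.

\subsection{Comparison of the two proofs}
The proof in \cite{WXS} uses formulas for the gradient and Hessian of $\rho$, seven lemmas, and two auxiliary theorems. Its induction runs through a cycle of three implications. Nearly conjugate directions give a nearly optimal value of $\rho$, by exact line searches and Taylor expansions. A nearly optimal value gives a residual nearly orthogonal to the past directions. Such a residual makes the next direction nearly conjugate. The second implication yields only a cosine that tends to zero, whereas the third needs the rate $\Oh(\sin\theta_0)$. That rate is supplied by an extra differentiability hypothesis \cite[Assumption 4.6]{WXS}.

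We keep the idea behind the third implication, which is to write a direction as a difference of iterates and use the symmetry of the inner polynomial operator. The other two implications are removed from the induction, since the residual recurrence carries near-orthogonality forward with the required rate. The line search analysis, the Taylor expansions, the intermediate global minimizers, and the differentiability hypothesis are then all unnecessary.

\section{Asymptotic Analysis of the PL+1 Method}\label{sec:analysis}

\subsection{The method}
Fix a symmetric positive definite preconditioner $M$ and an integer $m\ge1$, and let $\mathcal K_m(C,r)=\spn\{r,Cr,\dots,C^{m-1}r\}$. Start from $x_0\ne\pm v_1$ with $\|x_0\|_B=1$, and set $p_{-1}=0$ and $\beta_0=0$. Cycle $j=0,1,\dots$ of PL+1 \cite[Algorithm 2]{WXS} is as follows.
\begin{enumerate}
\item Set $\rho_j=\rho(x_j)$, $r_j=(A-\rho_jB)x_j$, and $\mathcal G_j=M\mathcal K_m((A-\rho_jB)M,r_j)$.
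\item Compute a minimizer of $\rho$ on $\spn\{x_j,p_{j-1}\}+\mathcal G_j$,
\[
x_{j+1}=\omega_jx_j+g_j+\nu_jp_{j-1},\qquad g_j\in\mathcal G_j,
\]
scaled so that $\|x_{j+1}\|_B=1$ and $\omega_j\ge0$.
\item Set $p_j=g_j-\beta_jp_{j-1}$, where for $j\ge1$
\[
\beta_j=\frac{p_{j-1}^T(A-\rho_{j-1}B)g_j}{p_{j-1}^T(A-\rho_{j-1}B)p_{j-1}}.
\]
\end{enumerate}
In \cite{WXS} the vector $p_j$ is also normalized, which does not change the iterates.

The residual of a Ritz vector is orthogonal to its search space, so
\begin{equation}\label{eq:galerkin}
r_j\perp x_j,\qquad r_{j+1}\perp x_j,\ g_j,\ p_{j-1},\ p_j .
\end{equation}
In particular $r_j\perp p_{j-1}$. Since $r_j^Tx_{j+1}=x_j^Tr_{j+1}+(\rho_{j+1}-\rho_j)x_j^TBx_{j+1}$, it follows that
\begin{equation}\label{eq:descent}
r_j^Tp_j=r_j^Tg_j=r_j^Tx_{j+1}=(\rho_{j+1}-\rho_j)\,x_j^TBx_{j+1}.
\end{equation}

\subsection{Global quasi-optimality}\label{sec:assumptions}
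Let $\theta_j=\angle(x_j,v_1)_B\in[0,\pi/2]$, and define
\[
W_k=\spn\{g_0,\dots,g_{k-1}\}=\spn\{p_0,\dots,p_{k-1}\},\qquad U_k=\spn\{x_0\}+W_k .
\]
By step 2, $x_k\in\omega_0\cdots\omega_{k-1}x_0+W_k\subset U_k$. Hence
\[
\Delta_k=\rho_k-\min_{0\ne y\in U_k}\rho(y)\ge0 .
\]
The iterate $x_k$ is \emph{globally quasi-optimal} if $\Delta_k/(\rho_k-\lambda_1)\to0$ as $\theta_0\to0$ \cite[Definition 4.2]{WXS}.

Fix $k\ge1$, and consider starting vectors for which the first $k$ cycles are defined. The following are Assumptions 4.3--4.5 of \cite{WXS}, imposed on those cycles only. As in the limit taken there, the constants do not depend on $x_0$.

\begin{aspt}\label{a:lin}
There are $0<\underline\xi<\bar\xi<1$ such that, for $0\le j<k$,
\[
\underline\xi\,(\rho_j-\lambda_1)\le\rho_{j+1}-\lambda_1\le\bar\xi\,(\rho_j-\lambda_1).
\]
\end{aspt}

\begin{aspt}\label{a:angle}
There is $\delta\in(0,\pi/2]$ such that $\angle(v_1,W_k)_B\ge\delta$.
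\end{aspt}

\begin{aspt}\label{a:poly}
There is $\kappa\ge1$ such that, for $0\le j<k$, we can write $g_j=\tau_jT_jr_j$ with
\[
T_j=T_j^T,\qquad \|T_j-T_0\|\le\kappa\sin\theta_0,\qquad \kappa^{-1}\le|\tau_j|\le\kappa .
\]
\end{aspt}

{\bf Remark.} Assumption 4.5 of \cite{WXS} is the case $\tau_j=1$ and $T_j=Mq_j((A-\rho_jB)M)$, with $q_j$ a real polynomial. Such a matrix is symmetric. The factors $\tau_j$ absorb the sign and any bounded rescaling of the Ritz vector. They also cover the case $m=1$, which \cite{WXS} includes up to scaling: there $T_j=M$, and \eqref{eq:descent} bounds $\tau_j$ (see Appendix A).

\subsection{Preliminaries}\label{sec:prelim}
From now on Assumptions \ref{a:lin}--\ref{a:poly} hold, and $\eps=\sin\theta_0$ is sufficiently small. The threshold for $\eps$ and all implied constants depend only on $A,B,k,\underline\xi,\bar\xi,\delta,\kappa$. For $a,b\ge0$, we write $a\asymp b$ if $a=\Oh(b)$ and $b=\Oh(a)$.

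Replace $A$ by $B^{-1/2}(A-\lambda_1B)B^{-1/2}$. Multiply $x_j,g_j,p_j,v_1$ by $B^{1/2}$, multiply $r_j$ by $B^{-1/2}$, and multiply $M$ and $T_j$ on both sides by $B^{1/2}$. This preserves the method, the gap $\Delta_k$, and the assumptions (with a new $\kappa$). So we may take $B=I$ and $\lambda_1=0$. Every unit vector $x$ then satisfies
\begin{equation}\label{eq:spectral}
\begin{gathered}
\lambda_2\sin^2\angle(x,v_1)\le\rho(x)\le\lambda_n\sin^2\angle(x,v_1),\\
\lambda_2\,\rho(x)\le\|Ax\|^2\le\lambda_n\,\rho(x).
\end{gathered}
\end{equation}
With Assumption \ref{a:lin}, this gives for $j\le k$
\begin{equation}\label{eq:sizes}
\rho_j\asymp\eps^2,\qquad \sin\theta_j\asymp\eps,\qquad r_j=Ax_j+\Oh(\eps^2)=\Oh(\eps),
\end{equation}
and $\rho_j-\rho_{j+1}\asymp\eps^2$ for $j<k$. With Assumption \ref{a:angle} and $\gamma=\frac12\lambda_2\sin^2\delta$, it gives
\begin{equation}\label{eq:coercive}
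w^T(A-\rho_jI)w\ge\gamma\|w\|^2\qquad(w\in W_k,\ j\le k).
\end{equation}

Finally, let $y=\omega x_j+w$ be a unit vector with $\omega\ge0$, $w\in W_k$, and $\rho(y)\le\rho_0$. Then $|\omega-1|\le\|w\|$ by the triangle inequality, and
\[
\gamma\|w\|\le\|Aw\|\le\|Ay\|+\omega\|Ax_j\|=\Oh(\eps)(1+\|w\|).
\]
Therefore
\begin{equation}\label{eq:close}
w=\Oh(\eps),\qquad \omega=1+\Oh(\eps).
\end{equation}

\subsection{Preliminary results}
The first lemma says that one cycle is a CG step along $p_j$, up to second order terms.

\begin{lem}\label{lem:step}
For $0\le j<k$,
\[
r_{j+1}=r_j+Ap_j+\Oh(\eps^2),\qquad \|p_j\|\asymp\eps,\qquad |r_j^Tp_j|\asymp\eps^2 .
\]
\end{lem}

\begin{proof}
Write $x_{j+1}=\omega_jx_j+s$, where $s=p_j+u$ and $u=(\nu_j+\beta_j)p_{j-1}$. By \eqref{eq:close}, $s=\Oh(\eps)$ and $\omega_j=1+\Oh(\eps)$. Thus \eqref{eq:sizes} gives
\[
r_{j+1}-r_j=As+\Oh(\eps^2).
\]
If $j=0$, then $u=0$. If $j\ge1$, then $u^T(A-\rho_{j-1}I)p_j=0$ by step 3, and $u\perp r_j,r_{j+1}$ by \eqref{eq:galerkin}. Hence
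\[
\gamma\|u\|^2\le u^T(A-\rho_{j-1}I)s=u^T\bigl(r_{j+1}-r_j+\Oh(\eps^2)\bigr)=\Oh(\eps^2)\|u\| .
\]
So $u=\Oh(\eps^2)$, which proves the recurrence and $p_j=\Oh(\eps)$. Since $x_j^Tx_{j+1}=1+\Oh(\eps)$, identity \eqref{eq:descent} gives $|r_j^Tp_j|\asymp\eps^2$. As $r_j=\Oh(\eps)$, this forces $\|p_j\|\asymp\eps$.
\end{proof}

The second lemma extends the local orthogonality \eqref{eq:galerkin} to all past directions.

\begin{lem}\label{lem:orth}
For $0\le i<j\le k$, both $r_j^Tp_i$ and $r_j^Tg_i$ are $\Oh(\eps^3)$. If $j<k$, then also $p_j^TAp_i=\Oh(\eps^3)$.
\end{lem}

\begin{proof}
Write $a\approx b$ for $a-b=\Oh(\eps^3)$. For $i,j<k$, Assumption \ref{a:poly} gives
\begin{equation}\label{eq:swap}
r_i^Tg_j=\tau_j\,r_j^TT_jr_i\approx\tau_j\,r_j^TT_ir_i=(\tau_j/\tau_i)\,r_j^Tg_i .
\end{equation}
For $1\le j<k$ we have $r_j^Tg_{j-1}=0$, and so $r_{j-1}^Tg_j\approx0$. Then
\[
\beta_j\,r_{j-1}^Tp_{j-1}=r_{j-1}^Tg_j-r_{j-1}^Tp_j=\Oh(\eps^2).
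\]
By Lemma \ref{lem:step}, $\beta_j=\Oh(1)$, and hence $g_j=\Oh(\eps)$, for all $j<k$. Now
\[
r_j^Tg_i=r_j^Tp_i+\beta_i\,r_j^Tp_{i-1},\qquad p_j^TAp_i\approx(r_{j+1}-r_j)^Tp_i\quad(j<k),
\]
so it suffices to prove that $r_j^Tp_i\approx0$ for $i<j$.

We use induction on $j$. For $j=1$ the claim is part of \eqref{eq:galerkin}. Suppose it holds for $r_1,\dots,r_j$, where $j<k$. Then $r_j^Tg_l\approx0$ for every $l<j$, and \eqref{eq:swap} turns this into $r_l^Tg_j\approx0$. By \eqref{eq:galerkin}, $r_{j+1}$ is orthogonal to $p_j$ and $p_{j-1}$. For $i\le j-2$, Lemma \ref{lem:step} and the induction hypothesis give
\begin{align*}
r_{j+1}^Tp_i\approx p_j^TAp_i&=g_j^TAp_i-\beta_j\,p_{j-1}^TAp_i\\
&\approx g_j^T(r_{i+1}-r_i)-\beta_j\,(r_j-r_{j-1})^Tp_i\approx0 .
\end{align*}
The induction has fewer than $k$ steps, so the constants are of the stated kind.
\end{proof}

\subsection{Main theorem}
It remains to convert the near-orthogonality of $r_k$ into a bound on $\rho$.

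\begin{thm}\label{thm:main}
Fix $k\ge1$, and let Assumptions \ref{a:lin}--\ref{a:poly} hold. There is a constant $C$, depending only on $A,B,k,\underline\xi,\bar\xi,\delta,\kappa$, such that for all sufficiently small $\theta_0$,
\begin{equation}\label{eq:main}
0\le\Delta_k\le C\sin^4\theta_0,\qquad \frac{\Delta_k}{\rho_k-\lambda_1}\le C\sin^2\theta_0 .
\end{equation}
In particular, $x_k$ is globally quasi-optimal. If $k\ge3$, then also
\begin{equation}\label{eq:sum}
\Delta_j\le\Delta_{j-1}+C_j\sin\theta_j\sin^2\theta_0\quad(3\le j\le k),
\qquad
\Delta_k\le\sum_{j=3}^kC_j\sin\theta_j\sin^2\theta_0,
\end{equation}
with $C_j=\Oh(\sin\theta_0)$.
\end{thm}

\begin{proof}
Let $P=[p_0,\dots,p_{k-1}]$. By Lemma \ref{lem:orth}, $P^Tr_k=\Oh(\eps^3)$, and the off-diagonal entries of $H=P^T(A-\rho_kI)P$ are $\Oh(\eps^3)$. Its diagonal entries are at least $\gamma\|p_i\|^2\asymp\eps^2$. Hence the smallest eigenvalue of $H$ is at least $\mu\eps^2$ for a constant $\mu>0$.

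Since every $\omega_j$ is nonzero, $U_k=\spn\{x_k\}+W_k$. Write a unit minimizer of $\rho$ on $U_k$ as $y=\omega x_k+Pc$ with $\omega\ge0$. By \eqref{eq:close}, $\omega=\Oh(1)$. As $x_k^Tr_k=0$, there is a constant $L$ such that
\begin{align*}
\Delta_k=-y^T(A-\rho_kI)y&=-2\omega\,c^TP^Tr_k-c^THc\\
&\le2L\eps^3\|c\|-\mu\eps^2\|c\|^2\le\frac{L^2}{\mu}\,\eps^4 .
\end{align*}
Together with $\rho_k\asymp\eps^2$, this proves \eqref{eq:main}.

The assumptions for $k$ imply those for each $j\le k$, so $\Delta_j=\Oh(\eps^4)$. Since $\Delta_{j-1}\ge0$ and $\sin\theta_j\asymp\eps$, the first inequality in \eqref{eq:sum} follows. The second is the sum of these inequalities, because $\Delta_2=0$. Indeed, $x_2$ minimizes $\rho$ on a space that contains $\spn\{x_1,g_1,p_0\}=U_2$.
\end{proof}

{\bf Remark.} The estimates \eqref{eq:sum}, with bounded $C_j$, and the resulting quasi-optimality are the conclusions of \cite[Theorem 11]{WXS}. The summation above is valid for any constants $C_j$ that satisfy the first inequality in \eqref{eq:sum}.

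{\bf Remark.} Implementations usually replace step 3 by $p_j=g_j+\nu_jp_{j-1}$, that is, $\beta_j=-\nu_j$. We used the formula for $\beta_j$ only to bound $u$ in Lemma \ref{lem:step}, and for this variant $u=0$. Theorem \ref{thm:main} therefore holds for it as well. For $m=1$, this variant is LOPCG, the single-vector form of LOBPCG.

{\bf Remark.} It matters that the assumptions concern only the first $k$ cycles. The proof shows that $P$ has full column rank, and $x_0\notin W_k$ by \eqref{eq:coercive}. For $k=n-1$ we would get $U_k=\R^n$ and $\rho_k-\lambda_1=\Oh(\eps^4)$, contrary to \eqref{eq:sizes}. So the assumptions can hold with uniform constants as $\theta_0\to0$ only if $k\le n-2$. Appendix A gives examples for every such $k$.

\section{Conclusions and future work}
Under Assumptions \ref{a:lin}--\ref{a:poly}, and for a fixed number of cycles, the global quasi-optimality of PL+1 follows from the classical CG induction applied to a perturbed residual recurrence. The gap to the global minimum is of fourth order in the initial angle. As in \cite{WXS}, the constants depend on $k$, and for $m>1$ the near constancy of the inner polynomials remains a hypothesis. We do not treat that question or the block method.

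\section*{Appendix A: The assumptions for one inner step}

\begin{prop}\label{prop:lopcg}
Let $m=1$, with either choice of $p_j$, and fix $k\ge1$ and $\eta>0$. If $\sin\theta_k\ge\eta\sin\theta_0$ and $\theta_0$ is sufficiently small, then Assumptions \ref{a:lin}--\ref{a:poly} hold, with constants depending only on $A,B,M,k,\eta$.
\end{prop}

\begin{proof}
Take $B=I$ and $\lambda_1=0$ as in Section \ref{sec:prelim}. The $\rho_j$ do not increase, so \eqref{eq:spectral} gives $\rho_j\asymp\eps^2$ and $\|r_j\|\asymp\eps$ for $j\le k$. This yields the lower bound in Assumption \ref{a:lin}. For $t=1/(\lambda_n\|M\|)$, the trial vector $y=x_j-tMr_j$ satisfies $\|y\|=1+\Oh(\eps)$ and $y^T(A-\rho_jI)y\le-t\,r_j^TMr_j$. Hence $\rho_j-\rho_{j+1}\asymp\eps^2$, which yields the upper bound.

Next, $g_j=\tau_jMr_j$, and \eqref{eq:descent} reads $\tau_j\,r_j^TMr_j=(\rho_{j+1}-\rho_j)x_j^Tx_{j+1}$. Both $x_j$ and $x_{j+1}$ are within $\Oh(\eps)$ of $\pm v_1$, so $|\tau_j|\asymp1$. This is Assumption \ref{a:poly} with $T_j=M$.

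We prove Assumption \ref{a:angle} by induction. Suppose it holds for $W_j$, where $0\le j<k$; for $j=0$ there is nothing to suppose. Lemma \ref{lem:orth}, with $j$ in place of $k$, gives $r_l^TMr_i=\Oh(\eps^3)$ for $i<l\le j$, while $r_i^TMr_i\asymp\eps^2$. Put $R=[r_0,\dots,r_j]$. Every $w\in W_{j+1}$ has the form $w=MRc$, and therefore $\|w\|\asymp\eps\|c\|$. Since $v_1^Tr_i=-\rho_iv_1^Tx_i=\Oh(\eps^2)$, we get $v_1^TM^{-1}w=\Oh(\eps)\|w\|$. For a unit vector $w\in W_{j+1}$, it follows that
\[
\|M\|^{-1}\le v_1^TM^{-1}v_1\le\|M^{-1}\|\,\|v_1-w\|+\Oh(\eps).
\]
Thus $\angle(v_1,W_{j+1})$ is bounded away from zero.
\end{proof}

For an example, run LOPCG with $M=B=I$ from $x_0=v_1\cos\theta_0+f\sin\theta_0$. Here $f\perp v_1$ is a fixed unit vector with nonzero components in at least $k+1$ distinct eigenspaces of $A$. Then $x_k=q(A)x_0$ with $\deg q\le k$. For small $\theta_0$ we have $|q(\lambda_1)|\ge\cos\theta_k\ge\frac12$. The map $q\mapsto\|q(A)f\|$ is a norm on the polynomials of degree at most $k$, so $\sin\theta_k/\sin\theta_0=\|q(A)f\|$ is bounded away from zero. Proposition \ref{prop:lopcg} and Theorem \ref{thm:main} therefore apply.

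\end{document}
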